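\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Spontaneous common noise in risk-sensitive graphon games]{Spontaneous common noise in risk-sensitive linear-quadratic-Gaussian graphon games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper studies exact feedback Nash equilibria of $N$-player linear-quadratic-Gaussian games with exponential costs on dense networks, which may be directed or signed. The coefficients are constant, the noise is idiosyncratic and nondegenerate, and the risk sensitivity obeys the usual upper bound. Up to the first pole of an operator Riccati equation, the equilibria converge to the solution of the graphon mean-field game. At a simple pole, apart from one tangential case, a scalar equal-area function decides between two alternatives. If it has no positive zero, then on longer horizons equilibria fail to exist or the largest cost diverges. If its first positive zero is simple, the Riccati solution is reflected at the pole. On every horizon reached through finitely many reflections, other than the poles themselves, the game has a unique feedback Nash equilibrium for large $N$ and the costs stay bounded. The equilibria then converge to a limit with one Gaussian common shock per pole, although the model has no common noise. Under a spectral simplicity condition, the first pole of an undirected graphon never reflects. Reflection does occur in a directed stochastic block model. It occurs infinitely often in a model with two types of agents, where the expected terminal mean of the limit and that of the unique mean-field game solution have opposite signs.
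\end{abstract}

\maketitle

\section{Introduction}

Mean-field game (MFG) theory \cite{HMC,LL} can be justified in two ways. One may solve a consistency problem for an infinite population and show that its solution is almost a Nash equilibrium for $N$ agents. Or one may solve the $N$-player game and pass to the limit, which is possible when the master equation has a smooth solution \cite{CDLL}. For symmetric linear-quadratic-Gaussian (LQG) models, Huang and Zhou \cite{HZ} proved that the re-scaled $N$-player Riccati matrices stay bounded exactly when a non-symmetric Riccati equation has no pole within the horizon. They also found that the consistency problem may be solvable beyond the pole. This leaves the question of what the $N$ agents do there.

Graphon mean-field games (GMFGs) \cite{CH,GCH} place the agents on a large dense network. Symmetry is then lost, and the $N$-player Riccati system has no reduction to a fixed dimension. Estimates for non-symmetric closed-loop games have been obtained under monotonicity or semi-monotonicity conditions \cite{CR,CJR,Red}. These conditions keep the feedback gains bounded and so exclude poles.

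Exponential costs were brought into LQG control by Jacobson \cite{Jac} and into MFGs in \cite{TZB}. Wang and Huang \cite{WH} extended the re-scaling method to symmetric risk-sensitive games. Our starting point is the work of Chen and Huang \cite{CheH}, who introduced risk-sensitive LQG GMFGs on undirected graphons. They solved the consistency problem under a contraction or a monotonicity condition and proved an $\varepsilon$-Nash theorem. They did not analyze exact equilibria, and they excluded common noise from the model because decentralized strategies generally cannot cope with it.

Random limits of games without common noise are known in other settings. Lacker \cite{La16,La20} showed that limits of Nash equilibria are weak mean-field equilibria, whose mean field may be random. Conversely, such equilibria are limits of approximate Nash equilibria that use an external signal \cite{LF}. Exact equilibria can select at random among several solutions of an MFG \cite{DF,CDFP,CD}. In economics, the amplification of individual shocks into aggregate risk goes back to \cite{Jov}, and self-fulfilling risk is studied in \cite{BTW}.

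In this paper we follow the exact feedback Nash equilibria of the model of \cite{CheH} through the poles. We take constant coefficients and nondegenerate noise, and we allow directed and signed networks. We find that the population can create common noise by itself. Near a pole, the feedback amplifies one average of the individual noises into a shock of order one. Risk-averse agents anticipate the shock and raise their gains, each according to its own exposure. If the most exposed agents act against the unstable mode, this removes the instability, and the variance of the shock is fixed by an equal-area rule. We know of no earlier limit theorem for exact closed-loop equilibria with such a mechanism.

The paper makes three contributions, under assumptions (H1)--(H4) below.
\begin{itemize}
\item We construct a continuation of the master equation past simple poles of reflecting type. On every horizon reached through finitely many of them, other than the poles themselves, the $N$-player game has a unique equilibrium in Lipschitz feedback strategies for large $N$. Its states, controls and costs converge to those of a model with one Gaussian common shock per pole (Theorem \ref{thm:main}).

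\item We show that no deterministic mean-field limit exists beyond a simple pole, and that the largest cost diverges if the equal-area function has no positive zero (Theorem \ref{thm:neg}). Under a spectral simplicity condition we compute this function at the first pole from a left and a right eigenfunction of the graphon. For undirected graphons the first pole is then the exact threshold for equilibria with bounded costs (Theorem \ref{thm:first}).

\item We solve a two-type model on all horizons other than its poles (Theorem \ref{thm:cascade}). It has infinitely many reflecting poles, however small the risk sensitivity is. Between any two of them the GMFG solution and the $N$-player equilibrium are both unique, and they move the expected population mean to opposite sides of the origin.
\end{itemize}

Section \ref{sec:problem} states the game and reduces it to a Riccati system. Section \ref{sec:limit} constructs the limit model. Section \ref{sec:layer} analyzes the $N$-player system near a pole, and Section \ref{sec:conv} proves the main theorems. Section \ref{sec:ex} contains the examples, and Section \ref{sec:concl} lists what remains open.

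\section{Problem formulation and preliminary}\label{sec:problem}

We write $|x|_Q^2=x^\top Qx$ and $\mathbb H=L^2([0,1];\R^n)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. The value of $m\in\mathbb H$ at the node $\alpha$ is $m_\alpha$. Suprema over nodes are essential suprema. The number $N$ of agents tends to infinity along a fixed infinite set of integers, and $\epsilon=1/N$.

\subsection{Preliminary}
Divide $[0,1]$ into intervals $I_1,\dots,I_N$ of length $\epsilon$, and let $i(\alpha)$ be the index with $\alpha\in I_{i(\alpha)}$. We identify $\mathbf x=(x_1,\dots,x_N)$ with the step function $\alpha\mapsto x_{i(\alpha)}$, and likewise for arrays with several indices. A \emph{kernel} is a bounded measurable, possibly matrix-valued, function on $[0,1]^2$. We identify it with its integral operator on $L^2$. For kernels we write $K^N\Rightarrow K$ if
\begin{equation}\label{eq:conv}
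\sup_N\|K^N\|_\infty<\infty,\qquad \|K^N-K\|_{\rm op}\to0,\qquad \|(K^N-K)\varphi\|_\infty\to0\quad\text{for all }\varphi\in L^2 .
\end{equation}

\subsection{The $N$-player game}
Let $g^N_{ij}$ be real weights and $x_i^{(N)}=\frac1N\sum_jg^N_{ij}x_j$. As in \cite{CheH}, agent $i$ has the dynamics
\begin{equation}\label{eq:state}
\dd x_i=(Ax_i+Bu_i+Dx_i^{(N)})\dd t+\sigma\dd w_i,\qquad x_i(0)=\xi_i\in\R^n,
\end{equation}
where the $w_i$ are independent standard Brownian motions in $\R^n$. It minimizes
\begin{equation}\label{eq:cost}
\mathcal J_i=\E\exp\gamma\Big\{\int_0^T\mathcal C_i\,\dd t+|x_i(T)-\Gamma_fx_i^{(N)}(T)|_{Q_f}^2\Big\},\qquad
\mathcal C_i=|x_i-\Gamma x_i^{(N)}|_Q^2+|u_i|_R^2 .
\end{equation}
Put $M=BR^{-1}B^\top$, $\Theta=2\gamma\sigma\sigma^\top$ and $\Delta=M-\Theta$. The following assumptions hold throughout.

\textbf{(H1)} The $\xi_i$ are independent, independent of the Brownian motions, and bounded uniformly in $i$ and $N$. There is a function $m^0$ with $\sup_\alpha|\E\xi_{i(\alpha)}-m^0_\alpha|\to0$.

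\textbf{(H2)} The coefficients are constant, $Q\ge0$, $Q_f\ge0$, $R>0$, $\gamma>0$, and $\sigma$ is invertible.

\textbf{(H3)} $\Delta\ge0$.

\textbf{(H4)} $g^N\Rightarrow g$ for a real kernel $g$. The corresponding operators are $G^N$ and $G$.

\begin{remark}
Assumption (H3) is the bound on $\gamma$ used in \cite{CheH}. Assumption (H4) requires neither symmetry nor positivity. It also covers graphs with weights $0$ and $1$. Let $g$ take values in $[0,1]$ and be continuous, or constant on finitely many blocks compatible with the partitions. Draw the edges independently, with probabilities given by $g$ at the midpoints of the cells. Then (H4) holds almost surely, by the standard norm bound for random matrices and by Hoeffding's inequality applied to indicators of rational intervals.
\end{remark}

\subsection{Feedback Nash equilibria}
Let $\mathcal U_c$ be the set of strategies $u_i(t,\mathbf x)$ that are continuous, and Lipschitz in $\mathbf x$ uniformly in $t$.

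\begin{definition}
A profile $u\in(\mathcal U_c)^N$ is a \emph{feedback Nash equilibrium} if, from every initial time and deterministic initial state, all costs are finite and no agent can lower its cost by changing to another strategy in $\mathcal U_c$.
\end{definition}

We use the time to go $s=T-t$, and a prime on a function of $s$ denotes $\dd/\dd s$. With $P_{ij}=\frac12\nabla_{x_j}V_i$, the dynamic programming equations for $V_i=\gamma^{-1}\log\mathcal J_i$ are
\begin{equation}\label{eq:nash}
\begin{aligned}
V_i'={}&2\sum_jP_{ij}^\top(Ax_j+Dx_j^{(N)}-MP_{jj})+|P_{ii}|_M^2+\sum_j|P_{ij}|_\Theta^2\\
&+|x_i-\Gamma x_i^{(N)}|_Q^2+\frac12\sum_j\Tr(\sigma\sigma^\top\nabla^2_{x_j}V_i),
\qquad V_i(0,\mathbf x)=|x_i-\Gamma_fx_i^{(N)}|_{Q_f}^2 .
\end{aligned}
\end{equation}
The substitution $V_i=\mathbf x^\top\mathbf P_i(s)\mathbf x+r_i(s)$ gives coupled Riccati equations for the $\mathbf P_i$, together with $r_i'=\Tr((I_N\otimes\sigma\sigma^\top)\mathbf P_i)$. Let $[0,S_N)$ be their maximal interval of existence.

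\begin{theorem}\label{thm:fixedN}
If $T<S_N$, the only feedback Nash equilibrium is $u_i^*=-R^{-1}B^\top P_{ii}(T-t,\mathbf x)$, and
\begin{equation}\label{eq:lower}
\mathcal J_i=\E e^{\gamma V_i(T,\xi)}\ge e^{\gamma r_i(s)},\qquad 0\le s\le T.
\end{equation}
If $T\ge S_N$, there is no feedback Nash equilibrium.
\end{theorem}

\begin{proof}
Here $N$ is fixed, and constants may depend on $N$ and on the profile.

\textbf{Step 1.} For a profile $u$ with generator $\mathcal L^u$, put
\[
\mathcal H_i^uv=\partial_tv+\mathcal L^uv+\frac\gamma2\sum_j|\sigma^\top\nabla_{x_j}v|^2+\mathcal C_i .
\]
Let $v$ be continuous for $t\le t_1$, lie in $W^{1,2}_{p,\rm loc}$ for $t<t_1$ and all finite $p$, and have a gradient of linear growth. The It\^o--Krylov formula \cite[Section 2.10]{Kry} and Girsanov's theorem under Bene\v s' linear growth condition \cite[Corollary 3.5.16]{KS} give, for the process started at $(t,\mathbf x)$,
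\begin{equation}\label{eq:verif}
\E\exp\gamma\Big\{\int_t^{t_1}\mathcal C_i\,\dd\tau+v(t_1,\mathbf x(t_1))\Big\}
=e^{\gamma v(t,\mathbf x)}\,\widetilde\E\exp\gamma\int_t^{t_1}\mathcal H_i^uv\,\dd\tau ,
\end{equation}
where $\widetilde\E$ refers to an equivalent probability measure. For $v=V_i(T-t,\cdot)$ and $u=(u_i,u^*_{-i})$ we have $\mathcal H_i^uv=|u_i-u_i^*|_R^2$. So $u^*$ is an equilibrium when $T<S_N$. Costs are at least $1$, hence $\mathbf P_i\ge0$ and $r_i$ is nondecreasing. This gives \eqref{eq:lower}.

\textbf{Step 2.} Let $u$ be any equilibrium, with costs $e^{\gamma v_i(t,\mathbf x)}$. Suppose that $v_i(t_1,\cdot)=V_i(T-t_1,\cdot)$ for all $i$, where $t_1>0$ and $T-t_1<S_N$. This holds for $t_1=T$. We show that $v=V$ and $u=u^*$ on some interval $[t_1-\delta,t_1]$.

On this interval $e^{\gamma v_i}=\E e^{\gamma\Lambda}$, where $\Lambda=\int_t^{t_1}\mathcal C_i\,\dd\tau+v_i(t_1,\mathbf x(t_1))$. Let $\omega=\sup_{t\le\tau\le t_1}|w(\tau)-w(t)|$. The drift is Lipschitz and the noise is additive. Hence $0\le\Lambda\le C(1+|\mathbf x|+\omega)^2$, and the local Lipschitz constant of $\Lambda$ in $\mathbf x$ is at most $C(1+|\mathbf x|+\omega)$. For small $\delta$ it follows that $v_i$ is continuous and that $|\nabla v_i|\le C(1+|\mathbf x|+\widehat\E\omega)$, where $\widehat\E$ has density proportional to $e^{\gamma\Lambda}$. By Jensen's inequality,
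\[
\widehat\E\omega^2\le\log\E e^{\gamma\Lambda+\omega^2}\le C(1+|\mathbf x|^2).
\]
Thus $\nabla v_i$ has linear growth. By the Feynman--Kac formula on bounded cylinders and interior $L^p$ estimates \cite[Chapter VII]{Lie}, $v_i\in W^{1,2}_{p,\rm loc}$ and $\mathcal H_i^uv_i=0$. In particular, $\nabla v_i$ is continuous.

Suppose that $u_i\ne-\frac12R^{-1}B^\top\nabla_{x_i}v_i$ at some interior point. Adding to $u_i$ a small bump function in a descent direction makes $\mathcal H_i^uv_i\le0$, with strict inequality near that point. By \eqref{eq:verif} this lowers the cost from that point, a contradiction. So $v$ solves \eqref{eq:nash}, and the vector $d=(v_i-V_i)_i$ satisfies
\[
\Big|\partial_td+\frac12\sum_j\Tr(\sigma\sigma^\top\nabla_{x_j}^2d)\Big|\le C(1+|\mathbf x|)|\nabla d|,\qquad d(t_1,\cdot)=0 .
\]
Let $\mathbf b_j(\tau)=x_j+\sigma(w_j(\tau)-w_j(t))$. Since $\sigma$ is invertible, the process
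\[
\exp\Big(C_1\int_t^\tau(1+|\mathbf b|^2)\Big)\,|d(\tau,\mathbf b(\tau))|^2
\]
has nonnegative drift for large $C_1$. Its supremum is integrable for small $\delta$, so it is a submartingale with terminal value zero. Hence $d=0$.

\textbf{Step 3.} By Step 2 and continuity, $u=u^*$ for all $t>T-S_N$. This proves uniqueness. If $T\ge S_N$, the Markov property gives $v_i(0,\mathbf x)\ge r_i(s)$ for all $s<S_N$. The Riccati system is quadratic, so $1+\max_i|\mathbf P_i(s)|\ge C^{-1}(S_N-s)^{-1}$. Therefore $\sum_ir_i(s)\to\infty$ as $s\uparrow S_N$, which contradicts finiteness of the costs.
\end{proof}

\section{The limit model}\label{sec:limit}

\subsection{An extended master equation}
The limiting value of an agent at node $\alpha$ depends on its state $x$ and on the profile $m\in\mathbb H$ of mean states. To resolve a pole we add one scalar variable $y$, the amplitude of the singular mode. A \emph{state} is a triple $W=(U,\ell,Z)$ with $\ell\in L^\infty([0,1];\R^n)$, $Z\in\R$ and
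\begin{equation}\label{eq:U}
\begin{aligned}
U_\alpha(x,m,y)={}&x^\top\Pi_\alpha x+2x^\top(Km)_\alpha+H_\alpha(m,m)\\
&+2y\big(L_\alpha^\top x+(Fm)_\alpha\big)+c_\alpha y^2+r_\alpha .
\end{aligned}
\end{equation}
Here $\Pi,L,c,r$ are bounded functions of $\alpha$, with $\Pi_\alpha$ symmetric, and $K,F$ are kernels. The symmetric bilinear form $H_\alpha$ has a density $H(\alpha,\beta,\beta')$ that is bounded on $[0,1]^3$. The norm $\|W\|$ is the largest supremum norm of all these coefficients, $\ell$ and $Z$ included. We write
\[
p_\alpha=\tfrac12\nabla_xU_\alpha,\qquad \mu_\alpha=\tfrac12\nabla_mU_\alpha\in\mathbb H,\qquad q_\alpha=\tfrac12\partial_yU_\alpha,\qquad z=Gm,
\]
and $\mathbb A=A-M\Pi+DG-MK$, an operator on $\mathbb H$. The extended master equation is
\begin{equation}\label{eq:M}
U'=\mathcal M(W),\qquad \ell'=\mathbb A^*\ell,\qquad Z'=\langle\ell,ML\rangle ,
\end{equation}
where
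\[
\begin{aligned}
\mathcal M(W)_\alpha={}&2p_\alpha^\top(Ax+Dz_\alpha)-|p_\alpha|_\Delta^2+|x-\Gamma z_\alpha|_Q^2\\
&+2\langle\mu_\alpha,\mathbb Am-MLy\rangle+\Tr(\sigma\sigma^\top\Pi_\alpha).
\end{aligned}
\]
This is an ordinary differential equation with a quadratic right-hand side in a Banach space. Three of its components are
\begin{align}
\Pi'&=A^\top\Pi+\Pi A-\Pi\Delta\Pi+Q,\label{eq:Pi}\\
K'&=(A^\top-\Pi\Delta)K+K(A-M\Pi+DG)-KMK+(\Pi D-Q\Gamma)G,\label{eq:K}\\
L'&=(A^\top-\Pi\Delta-KM)L.\label{eq:L}
\end{align}
By (H3), a solution of \eqref{eq:Pi} with nonnegative initial value is nonnegative and exists for all later $s$.

A state is \emph{reduced} if $L,F,c,\ell$ vanish and $Z=1$. We then denote it by $V_\alpha(x,m)$, and \eqref{eq:M} is the ordinary master equation. We need two operations on states:
\begin{align}
(\mathcal RW)_\alpha(x,m)&=U_\alpha\big(x,m,\langle\ell,m\rangle/Z\big),&&Z>0,\label{eq:R}\\
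(\mathcal T_\rho U)_\alpha&=U_\alpha+\frac{\rho\,q_\alpha^2}{1-\rho c_\alpha}-\frac1{2\gamma}\log(1-\rho c_\alpha),&&0\le\rho<1/\|c\|_\infty .\label{eq:T}
\end{align}
By the chain rule, $\mathcal R$ takes solutions of \eqref{eq:M} to reduced solutions. The map $\mathcal T_\rho$ divides $q$, and hence $L$ and $c$, by $1-\rho c$. It is the flow of the equation $\partial_\rho U=q^2+c/(2\gamma)$. For a standard normal variable $\zeta$, a Gaussian integral gives
\begin{equation}\label{eq:gauss}
\E\exp\gamma U_\alpha\big(x,m,y+\sqrt{\rho/(2\gamma)}\,\zeta\big)=\exp\gamma(\mathcal T_\rho U)_\alpha(x,m,y).
\end{equation}

\begin{lemma}\label{lem:apriori}
For a solution of \eqref{eq:M} on a bounded interval, $\|W\|$ is bounded in terms of its initial value, the length of the interval, $\|g\|_\infty$ and $\sup_s(\|\Pi\|_\infty+\|K\|_{\rm op})$.
\end{lemma}

\begin{proof}
In the term $KMK$ of \eqref{eq:K}, regard the right factor as a given bounded operator. Gronwall's inequality then bounds the rows $K(\alpha,\cdot)$ in $L^2$, uniformly in $\alpha$. Regarding the left factor as given, we bound the columns. Now $KMK$ is bounded pointwise by the Cauchy--Schwarz inequality, and so is $K$. The coefficients $H,L,F,c,r,\ell,Z$, taken in this order, solve linear equations with bounded data.
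\end{proof}

For states, $W^N\Rightarrow W$ means the following. The norms $\|W^N\|$ are bounded. The coefficients $\Pi^N,L^N,c^N,r^N$ converge in $L^\infty$, $\ell^N\to\ell$ in $L^2$, and $Z^N\to Z$. Finally, $K^N\Rightarrow K$, $F^N\Rightarrow F$, and the kernels $H^N(\cdot,\varphi)$ satisfy $H^N(\cdot,\varphi)\Rightarrow H(\cdot,\varphi)$ for every $\varphi\in\mathbb H$.

\begin{lemma}\label{lem:stab}
The maps $\mathcal R$ and $\mathcal T_\rho$ preserve $\Rightarrow$. Let $W$ solve \eqref{eq:M} on $[s_0,s_1]$, and let $\widetilde W^N$ solve \eqref{eq:M} with $g^N$ in place of $g$ and with $\widetilde W^N(s_0)\Rightarrow W(s_0)$. Then $\widetilde W^N$ exists on $[s_0,s_1]$ for large $N$, and $\widetilde W^N(s)\Rightarrow W(s)$ uniformly in $s$.
\end{lemma}

\begin{proof}
Convergence of kernels in the sense \eqref{eq:conv} is preserved by composition, and by multiplication on either side by uniformly convergent functions. Such kernels take $L^2$-convergent sequences to uniformly convergent ones, and their adjoints preserve $L^2$ convergence. Also $L^N\langle\ell^N,\cdot\rangle\Rightarrow L\langle\ell,\cdot\rangle$ when $L^N\to L$ uniformly and $\ell^N\to\ell$ boundedly in $L^2$. Every term of \eqref{eq:M}, \eqref{eq:R} and \eqref{eq:T} is built from these operations. This proves the first claim.

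It also shows that each Picard iterate for \eqref{eq:M} converges in the sense $\Rightarrow$. For initial states of norm at most $C_1$, the iterates converge in norm, uniformly in $N$, on an interval of a length $\tau(C_1)>0$. So the second claim holds on such an interval. Now let $C_0=1+\sup_s(\|\Pi\|_\infty+\|K\|_{\rm op})$, and let $C_1$ be the bound that Lemma \ref{lem:apriori} derives from $C_0$ on $[s_0,s_1]$. On the first interval of length $\tau(C_1)$, convergence shows that $\widetilde W^N$ obeys the bound $C_0$ for large $N$, and hence the bound $C_1$. Finitely many repetitions cover $[s_0,s_1]$.
\end{proof}

We call $W$ \emph{admissible} if $W^N\Rightarrow W$ for some states $W^N$ whose coefficients are step functions. By Lemma \ref{lem:stab}, admissibility is preserved by \eqref{eq:M}, $\mathcal R$ and $\mathcal T_\rho$.

Let $V$ be the reduced solution with the admissible initial value $V_\alpha(0,x,m)=|x-\Gamma_fz_\alpha|_{Q_f}^2$. By Radon's classical linearization \cite{AFIJ}, $K=YX^{-1}$, where
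\begin{equation}\label{eq:XY}
X'=-(A-M\Pi+DG)X+MY,\qquad Y'=(A^\top-\Pi\Delta)Y+(\Pi D-Q\Gamma)GX,
\end{equation}
$X(0)=I$ and $Y(0)=-Q_f\Gamma_fG$. The operator $X(s)$ is a compact perturbation of an invertible operator and is analytic in $s$. By the analytic Fredholm theorem it is invertible outside a discrete set. If $T_1\le\infty$ is the first point of this set, then $V$ exists exactly on $[0,T_1)$.

The GMFG equation system of \cite{CheH} is \eqref{eq:XY} applied to a vector. Its solutions are $z=Gm$ and $S(t)=Y(T-t)m(T)$, where $m(t)=X(T-t)m(T)$ and $m(0)=m^0$. So it has a unique solution whenever $X(T)$ is invertible, also for $T>T_1$. We will see that the $N$-player game does not follow this continuation.

\subsection{Poles and the equal-area rule}

\begin{definition}
A reduced solution $V$ defined to the left of $s_*$ has a \emph{simple pole} at $s_*$ if $(s_*-s)K(s)$ converges in operator norm, as $s\uparrow s_*$, to an operator of rank one. A \emph{chart} at this pole is an admissible solution $W$ of \eqref{eq:M} on a closed interval $[s_0,s_*]$ such that $Z>0$ and $\mathcal RW=V$ on $[s_0,s_*)$, and $Z(s_*)=0>Z'(s_*)$.
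\end{definition}

\begin{lemma}\label{lem:chart}
Every simple pole of an admissible reduced solution with $\Pi\ge0$ has a chart. One may take $s_0$ arbitrarily close to $s_*$, with $Z(s_0)=1$ and $\ell(s_0)$ continuous.
\end{lemma}

\begin{proof}
Write $K=YX^{-1}$, where $(X,Y)$ solves \eqref{eq:XY} and $X=I$ at some time before $s_*$. The operator $X(s_*)$ is Fredholm of index zero and is not invertible. If $X(s_*)v=0$, then
\[
Y(s_*)v=\lim_{s\uparrow s_*}\,(s_*-s)K(s)\,\frac{X(s)v}{s_*-s}
\]
lies in the range of the rank-one limit. Since $(X,Y)v$ solves a linear equation, $Y(s_*)$ is injective on $\ker X(s_*)$. So this kernel has dimension one, and $X(s_*)+O$ is invertible for some operator $O$ of rank one.

Let $(\widetilde X,\widetilde Y)$ solve \eqref{eq:XY} with the value $(X(s_*)+O,Y(s_*))$ at $s_*$. Then $\widetilde K=\widetilde Y\widetilde X^{-1}$ solves \eqref{eq:K} among bounded operators on some interval $[s_0,s_*]$. The two pairs agree on $\ker O$, so $K-\widetilde K=(Y-\widetilde KX)X^{-1}$ has rank at most one. Write $\widetilde K(s_0)=K(s_0)-L_0\langle\ell_0,\cdot\rangle$. Solvability of \eqref{eq:K} on $[s_0,s_*]$ is stable under small changes of the initial operator. We may therefore take $L_0$ and $\ell_0$ continuous.

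Start \eqref{eq:M} at $s_0$ from the admissible state
\[
U=V(s_0)+2x^\top L_0\,(y-\langle\ell_0,m\rangle),\qquad \ell=\ell_0,\qquad Z=1 .
\]
By Lemma \ref{lem:apriori} the solution exists on $[s_0,s_*]$. As long as $Z>0$ we have $\mathcal RW=V$, and in particular $K=\widetilde K+L\langle\ell,\cdot\rangle/Z$. Since $K$ is unbounded, $L_0$ and $\ell_0$ are nonzero. The functions $L$ and $\ell$ solve homogeneous linear equations, so they are nonzero for every $s$. The formula for $K$ now shows that the first zero of $Z$ is $s_*$ and that it is simple.
\end{proof}

By (H3), the quadratic part $U-r$ of a solution is the value function of a deterministic control problem. Its running cost is $|x-\Gamma z_\alpha|_Q^2+|u|^2$, and its dynamics are $\dot x=Ax+Dz_\alpha+\Delta^{1/2}u$ and
\begin{equation}\label{eq:m}
\dot m=\mathbb Am-MLy,\qquad \dot y=0 ,
\end{equation}
with coefficients evaluated at $s=T-t$. The quantity $\langle\ell,m\rangle-Zy$ is constant along \eqref{eq:m}. Hence the property
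\[
U-r\ge0\quad\text{whenever}\quad\langle\ell,m\rangle=Zy
\]
is preserved by \eqref{eq:M}. It is also preserved by $\mathcal T_\rho$ and by passing between $V$ and a chart, so all solutions below have it. At a pole we may take $m=0$ and any $y$. This gives $c\ge0$, and $c_\alpha>0$ wherever $L_\alpha\ne0$.

Evaluate $L,\ell,c$ at $s_*$ in a chart. For $0\le\rho<1/\|c\|_\infty$ define
\begin{equation}\label{eq:ab}
a(\rho)=-\int_0^1\frac{\ell_\alpha^\top ML_\alpha}{1-\rho c_\alpha}\dd\alpha,\qquad
b(\rho)=\int_0^1\frac{c_\alpha\,\ell_\alpha^\top M\ell_\alpha}{1-\rho c_\alpha}\dd\alpha,\qquad
\nu=\langle\ell,\Theta\ell\rangle>0,
\end{equation}
and the \emph{equal-area function}
\begin{equation}\label{eq:E}
\mathcal E(\rho)=\int_0^\rho a(\tau)\exp\Big(\frac1\nu\int_0^\tau b\Big)\dd\tau .
\end{equation}
Since $a(0)=-Z'(s_*)>0$, $\mathcal E$ is positive for small $\rho>0$. Up to scalar factors, $L,\ell,c$ are determined by the leading singular terms of the coefficients $K$ and $H$ of $V$. So a change of chart only rescales $\mathcal E$ and its argument.

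\begin{definition}
A simple pole is \emph{explosive} if $\mathcal E$ has no zero in $(0,1/\|c\|_\infty)$. It is \emph{reflecting} if $\mathcal E$ has a first zero $\rho_*$ in this interval and $a(\rho_*)<0$.
\end{definition}

The only simple poles left unclassified are those with a tangential first zero, $a(\rho_*)=0$.

At a reflecting pole we restart \eqref{eq:M} from
\begin{equation}\label{eq:jump}
W(s_*+)=\big(\mathcal T_{\rho_*}U(s_*),\,\ell(s_*),\,0\big).
\end{equation}
Then $Z'(s_*+)=-a(\rho_*)>0$. So $Z$ becomes positive again, and $V=\mathcal RW$ is a reduced solution to the right of $s_*$. We follow it to its next singularity and repeat the construction if that is a reflecting pole. We fix one chart at each pole, and the results below hold for any choice.

\begin{definition}
A horizon $T$ is \emph{regular} if this construction passes through $k\ge0$ reflecting poles $T_1<\dots<T_k<T$ and $V$ then exists up to and including $T$. The zero $\rho_*$ at the pole $T_l$ is denoted by $\rho_l$.
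\end{definition}

\subsection{Dynamics with common shocks}
Let $T$ be regular. Divide $[0,T]$ into consecutive intervals as follows. Each pole lies inside a short interval on which we use its chart, continued by \eqref{eq:jump}. On the other intervals we use the reduced solution.

Let $\zeta_1,\dots,\zeta_k$ be independent standard normal variables. Define $(m,y)$ by \eqref{eq:m} with $m(0)=m^0$. On entering an interval set $y=\langle\ell,m\rangle/Z$, and at the poles let $y$ jump by
\begin{equation}\label{eq:shock}
y(t_l+)-y(t_l-)=\sqrt{\rho_l/(2\gamma)}\;\zeta_l,\qquad t_l=T-T_l .
\end{equation}
The relation $\langle\ell,m\rangle=Zy$ survives the jump because $Z=0$ there. The path $m$ is continuous and is an affine function of $\zeta$. An agent at node $\alpha$, with initial state $\xi$ and Brownian motion $w$, follows
\begin{equation}\label{eq:xbar}
\dd\bar x_\alpha=(A\bar x_\alpha+B\bar u_\alpha+Dz_\alpha)\dd t+\sigma\dd w,\qquad
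\bar u_\alpha=-R^{-1}B^\top p_\alpha(\bar x_\alpha,m,y).
\end{equation}

\begin{remark}
For $k=0$ this is the GMFG solution of \cite{CheH}. In general it is a mean-field equilibrium with a random mean field, of the kind considered in \cite{La20}. Indeed, let $(\xi,w)$ be independent of $\zeta$, with $\E\xi=m^0_\alpha$. Then $\E[\bar x_\alpha\mid\zeta]=m_\alpha$. Backward induction, with \eqref{eq:verif} between the shocks and \eqref{eq:gauss} across them, shows that $\bar u_\alpha$ is a best response for an agent who learns $\zeta_l$ at time $t_l$.
\end{remark}

\section{The $N$-player system near a pole}\label{sec:layer}

\subsection{An exact representation}
We look for the $N$-player values in the form
\begin{equation}\label{eq:ansatz}
V_i(s,\mathbf x)=U_i(s,x_i,\mathbf x,y),\qquad y=\langle\ell,\mathbf x\rangle/Z,
\end{equation}
where $W=(U,\ell,Z)$ has step coefficients and $Z>0$. For reduced states this is a non-symmetric form of the re-scaling in \cite{HZ,WH}. In this subsection $z=G^Nm$, and $\mathcal M^N$, $\mathbb A^N$ are formed with $g^N$. Put
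\begin{equation}\label{eq:phi}
\phi=\epsilon/Z,\qquad \rho'=\phi^2\langle\ell,\Theta\ell\rangle/\epsilon .
\end{equation}
Then $\nabla_{x_j}y=\phi\ell_j$. Let $\mu_{ij}$ be the value of $\mu_i$ on $I_j$, and define
\[
P_{ij}(x,m,y)=\delta_{ij}p_i+\epsilon\mu_{ij}+\phi\ell_jq_i,\qquad
\mathcal B_j(m,y)=Am_j+Dz_j-MP_{jj}(m_j,m,y).
\]
At $(x_i,\mathbf x,y)$, the first expression equals $\frac12\nabla_{x_j}V_i$. Let $\tau_i$ be the trace term of \eqref{eq:nash} for the function \eqref{eq:ansatz}. We require, identically in $(x,m,y)$,
\begin{equation}\label{eq:exact}
\left\{\begin{aligned}
&U_i'=2p_i^\top(Ax+Dz_i-MP_{ii})+2\langle\mu_i,\mathcal B\rangle+|P_{ii}|_M^2\\
&\qquad\quad+\sum_j|P_{ij}|_\Theta^2+|x-\Gamma z_i|_Q^2+\tau_i,\\
&\langle\ell',m\rangle-Z'y=\langle\ell,\mathcal B\rangle .
\end{aligned}\right.
\end{equation}
This is an ordinary differential equation for $W$, and it keeps reduced states reduced.

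\begin{lemma}\label{lem:exact}
If $W$ solves \eqref{eq:exact} with $Z>0$, then \eqref{eq:ansatz} solves the differential equations in \eqref{eq:nash}. Under the strategies $u_j=-R^{-1}B^\top P_{jj}$,
\begin{equation}\label{eq:mart}
\dd y=\phi\sum_j\ell_j^\top\sigma\,\dd w_j,\qquad \dd\langle y\rangle_t=\frac{\rho'(T-t)}{2\gamma}\,\dd t .
\end{equation}
Moreover,
\begin{equation}\label{eq:exp}
\left\{\begin{aligned}
U'&=\mathcal M^N(W)+\rho'\Big(q^2+\frac c{2\gamma}\Big)+O(\epsilon+\phi),\\
\ell'&=(\mathbb A^N)^*\ell+O(\epsilon+\phi),\\
Z'&=\langle\ell,ML\rangle+\phi\langle\ell,cM\ell\rangle+O(\epsilon),
\end{aligned}\right.
\end{equation}
where the remainders are measured in the supremum norm and are uniform in $N$ when $\|W\|+\phi$ is bounded.
\end{lemma}

\begin{proof}
The second equation of \eqref{eq:exact} says that $\partial_sy=\langle\ell,\mathcal B\rangle/Z=\sum_j\phi\ell_j^\top\mathcal B_j$. Since $\mathcal B_j$ is the closed-loop drift of $x_j$ and $s=T-t$, the process $y$ has no drift. This gives \eqref{eq:mart}. Next, $V_i'=U_i'+2q_i\partial_sy$. The last term is the contribution of $\phi\ell_jq_i$ to the first sum in \eqref{eq:nash}. All other terms of \eqref{eq:nash} appear in the first equation of \eqref{eq:exact}.

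Expand the sums over $j$ in $\sum_j|P_{ij}|^2_\Theta$ and in $\tau_i$. Each has $N$ terms of size $\epsilon^2$, $N$ terms of size $\epsilon\phi$, and cross terms at $j=i$ of size $\epsilon+\phi$. Keeping the remaining terms, we get
\[
\begin{aligned}
\sum_j|P_{ij}|_\Theta^2&=|p_i|_\Theta^2+\rho'q_i^2+O(\epsilon+\phi),\\
\tau_i&=\Tr(\sigma\sigma^\top\Pi_i)+\frac{\rho'c_i}{2\gamma}+O(\epsilon+\phi).
\end{aligned}
\]
Also $P_{ii}=p_i+O(\epsilon+\phi)$ and $\mathcal B=\mathbb A^Nm-MLy+O(\epsilon+\phi)$, coefficient by coefficient. The coefficient of $y$ in $\mathcal B_j$ is $-M(L_j+\phi c_j\ell_j)+O(\epsilon)$. These expansions give \eqref{eq:exp}.
\end{proof}

While $Z$ is bounded away from zero, $\phi$ and $\rho'$ are $O(\epsilon)$. Lemma \ref{lem:stab}, \eqref{eq:exp} and Gronwall's inequality therefore give the following result.

\begin{lemma}\label{lem:regular}
In Lemma \ref{lem:stab}, suppose that $Z>0$ on $[s_0,s_1]$ and that $\widetilde W^N(s_0)$ has step coefficients. For large $N$, the solution $W^N$ of \eqref{eq:exact} with the same initial value exists on $[s_0,s_1]$, and
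\[
\|W^N-\widetilde W^N\|+\phi+\rho'=O(\epsilon).
\]
\end{lemma}

\subsection{The boundary layer}
When $Z$ is of order $\epsilon$, the variable $\rho$ increases by an amount of order one within a time of order $\epsilon$. We use it as a clock. From \eqref{eq:phi},
\begin{equation}\label{eq:clock}
\frac{\dd\phi}{\dd\rho}=-\frac{Z'}{\langle\ell,\Theta\ell\rangle}.
\end{equation}
On this clock $U$ follows the flow $\mathcal T_\rho$ to leading order, and \eqref{eq:clock} becomes the linear equation
\begin{equation}\label{eq:Phi}
\nu\,\frac{\dd\Phi}{\dd\rho}=a-b\,\Phi,\qquad \Phi(0)=0 .
\end{equation}
Its solution is $\Phi(\rho)=\nu^{-1}\mathcal E(\rho)\exp(-\nu^{-1}\int_0^\rho b)$. The layer ends when $\Phi$ returns to zero. The condition $\mathcal E(\rho_*)=0$ is thus an entry--exit relation, of the kind familiar in singular perturbation theory \cite{DS}. The next lemma makes this argument rigorous.

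\begin{lemma}\label{lem:layer}
Let $W$ be a chart on $[s_0,s_*]$, with $c$ and $r$ evaluated at $s_*$. Let $W^N$ solve \eqref{eq:exact} with $W^N(s_0)\Rightarrow W(s_0)$, and define $\phi^N,\rho^N$ by \eqref{eq:phi} and $\rho^N(s_0)=0$.

{\rm(i)} Let $0<\bar\rho<1/\|c\|_\infty$, and suppose that $\mathcal E>0$ on $(0,\bar\rho]$. For large $N$, the solution exists up to a time $s_N$ at which $\rho^N=\bar\rho$. Moreover, $s_N\to s_*$ and
\[
\Big\|r^N(s_N)-r+\frac1{2\gamma}\log(1-\bar\rho c)\Big\|_\infty\to0 .
\]

{\rm(ii)} Suppose that the pole is reflecting, and continue $W$ by \eqref{eq:jump}. There is $\delta_0>0$ such that, for large $N$, $W^N$ exists on $[s_0,s_*+\delta_0]$ with $Z^N>0$, and $\|W^N\|+\phi^N+\rho^N$ is bounded there uniformly in $N$. For every $s\ne s_*$ in this interval,
\[
W^N(s)\Rightarrow W(s),\qquad \phi^N(s)\to0,\qquad \rho^N(s)\to\rho_*\mathbf 1_{\{s>s_*\}} .
\]
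\end{lemma}

\begin{proof}
For small $\delta>0$, we write $\approx$ for equality up to an error of norm at most $C\delta+o(1)$. Here $C$ does not depend on $\delta$ or $N$, and $o(1)\to0$ as $N\to\infty$ with $\delta$ fixed. We write $\Phi_\rho$ for $\dd\Phi/\dd\rho$.

\textbf{Step 1.} Let $\widetilde W^N$ solve \eqref{eq:M} with kernel $g^N$ and initial value $W^N(s_0)$. The chart is regular at $s_*$. So by Lemma \ref{lem:stab}, $\widetilde W^N$ is bounded on the whole of $[s_0,s_*]$, and
\[
W_*^N=(U^N_*,\ell^N_*,Z^N_*):=\widetilde W^N(s_*)\Rightarrow W(s_*).
\]
Lemma \ref{lem:regular} applies on $[s_0,s_*-\delta]$. It gives the convergence in (ii) for $s<s_*$, and
\begin{equation}\label{eq:entry}
W^N(s_*-\delta)\approx W_*^N,\qquad \phi^N(s_*-\delta)+\rho^N(s_*-\delta)=o(1).
\end{equation}

\textbf{Step 2.} Fix any $0<\bar\rho<1/\|c\|_\infty$. We claim that there is $\delta_0>0$ with the following property. For every $\delta\le\delta_0$ and large $N$, the solution exists on $[s_*-\delta,s_*+\delta]$ as long as $\rho^N\le\bar\rho$, and it satisfies
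\begin{gather}
W^N\approx(\mathcal T_{\rho^N}U_*^N,\ \ell_*^N,\ 0),\label{eq:est1}\\
\phi^N\approx\Phi(\rho^N),\qquad (Z^N)'\approx-\nu\,\Phi_\rho(\rho^N).\label{eq:est2}
\end{gather}

Put $\widehat U=\mathcal T_{\rho^N}U_*^N$. Since $c_*^N\to c$ uniformly, $\widehat U$ is bounded independently of $N$ and $\delta$. It solves $\widehat U'=(\rho^N)'(\hat q^2+\hat c/(2\gamma))$. Consider the solution up to the first time at which the error in \eqref{eq:est1} equals $1$ or $\phi^N$ equals $1+\max_{[0,\bar\rho]}|\Phi|$. Until then, \eqref{eq:exp} gives
\[
\|(U^N-\widehat U)'\|\le C+C(\rho^N)'\|U^N-\widehat U\|,\qquad \|(\ell^N)'\|_\infty+|(Z^N)'|\le C .
\]
The integral of $(\rho^N)'$ is at most $\bar\rho$. So Gronwall's inequality and \eqref{eq:entry} yield \eqref{eq:est1}.

Insert \eqref{eq:est1} in the last equation of \eqref{eq:exp} and use $W^N_*\Rightarrow W(s_*)$. We obtain
\[
(Z^N)'\approx-a(\rho^N)+b(\rho^N)\phi^N,\qquad \langle\ell^N,\Theta\ell^N\rangle\approx\nu .
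\]
In particular $\rho^N$ is strictly increasing if $\delta_0$ is small. By \eqref{eq:clock}, $\nu\,\dd\phi^N/\dd\rho^N\approx a-b\phi^N$. Comparison with \eqref{eq:Phi} gives \eqref{eq:est2}. For small $\delta_0$, these estimates show that neither stopping threshold is reached. Finally, a bound on $\phi^N$ keeps $Z^N=\epsilon/\phi^N$ away from zero for fixed $N$, so the solution continues. The claim is proved.

\textbf{Step 3.} We prove (i). Choose $0<\eta\le\bar\rho$ with $\Phi_\rho>0$ on $[0,\eta]$. Decrease $\delta_0$ if necessary. By \eqref{eq:est2} there is $c_0>0$ such that, on $[s_*-\delta_0,s_*+\delta_0]$ and for large $N$,
\[
(Z^N)'\le-c_0\ \text{ while }\rho^N\le\eta,\qquad \phi^N\ge c_0\ \text{ while }\eta\le\rho^N\le\bar\rho .
\]
For every small $\delta$ we have $Z^N(s_*-\delta)\approx0$, and $Z^N$ stays positive. So the first phase ends by the time $s_*+C\delta+o(1)$. By \eqref{eq:entry} it ends after $s_*-\delta$. In the second phase $(\rho^N)'\ge C^{-1}/\epsilon$, so this phase lasts for a time $O(\epsilon)$. Hence $s_N\to s_*$. Estimate \eqref{eq:est1} therefore applies at $s_N$ for every $\delta$, and \eqref{eq:T} gives the limit of $r^N(s_N)$.

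\textbf{Step 4.} We prove (ii). We have $\nu\Phi_\rho(\rho_*)=a(\rho_*)<0$. Choose a small $\eta>0$ with $\Phi_\rho<0$ on $[\rho_*-\eta,\rho_*+\eta]$, and apply Step 2 with $\bar\rho=\rho_*+\eta$. Since $\Phi(\bar\rho)<0<\phi^N$, estimate \eqref{eq:est2} prevents $\rho^N$ from reaching $\bar\rho$ if $\delta_0$ is small. So the solution exists and is bounded up to $s_*+\delta_0$.

By (i), $\rho^N$ reaches $\rho_*-\eta$ at a time $s_N\to s_*$. After that time, \eqref{eq:est2} gives $(Z^N)'\ge c_0>0$, again for small $\delta_0$. Thus $Z^N(s)\ge c_0(s-s_N)$. For fixed $\delta$, both $\phi^N$ and $(\rho^N)'$ are therefore $O(\epsilon)$ on $[s_*+\delta,s_*+\delta_0]$. At $s_*+\delta$, \eqref{eq:est2} gives $\Phi(\rho^N)\approx0$. Hence $\rho^N\approx\rho_*$ and
\[
W^N(s_*+\delta)\approx W^N_+:=(\mathcal T_{\rho_*}U^N_*,\ell^N_*,0),\qquad W^N_+\Rightarrow W(s_*+).
\]
Let $\widetilde W^N_+$ solve \eqref{eq:M} with kernel $g^N$ and value $W^N_+$ at $s_*$. By Lemma \ref{lem:stab}, $\widetilde W^N_+\Rightarrow W$ on $(s_*,s_*+\delta_0]$. By \eqref{eq:exp} and Gronwall's inequality, $W^N\approx\widetilde W^N_+$ and $\rho^N\approx\rho_*$ on $[s_*+\delta,s_*+\delta_0]$. Letting $N\to\infty$ and then $\delta\to0$ completes the proof.
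\end{proof}

\section{Convergence of the Nash equilibria}\label{sec:conv}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that {\rm(H1)--(H4)} hold and that $T$ is regular, with poles $T_1,\dots,T_k$. For all large $N$, the game \eqref{eq:state}--\eqref{eq:cost} has a unique feedback Nash equilibrium.

There are independent standard normal variables $\zeta^N_1,\dots,\zeta^N_k$, each a Wiener integral with respect to $(w_1,\dots,w_N)$, such that
\begin{equation}\label{eq:cov}
\max_{i,l}\sup_{t\le T}|\E[\zeta_l^Nw_i(t)]|=O(N^{-1/2}).
\end{equation}
Construct $m$ and $z=Gm$ from these variables by \eqref{eq:m} and \eqref{eq:shock}. Construct $(\bar x_\alpha,\bar u_\alpha)$ by \eqref{eq:xbar} from $(\xi_i,w_i)$, where $i=i(\alpha)$. Then the equilibrium satisfies
\begin{gather}
\sup_\alpha\E\Big[\sup_{t\le T}|x_{i}(t)-\bar x_\alpha(t)|^2+\int_0^T|u_{i}-\bar u_\alpha|^2\dd t\Big]\to0,\label{eq:c1}\\
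\sup_\alpha\E|x_{i}^{(N)}(t)-z_\alpha(t)|^2\to0\quad\text{for every }t\le T,\label{eq:c2}\\
\sup_\alpha\big|\mathcal J_{i}-\E\exp\gamma V_\alpha(T,\xi_{i},m^0)\big|\to0 .\label{eq:c3}
\end{gather}
In particular, the costs are bounded uniformly in $i$ and $N$.
\end{theorem}

By \eqref{eq:cov}, the shocks are asymptotically independent of the noises of any fixed number of agents. In the limit they are common noise.

\begin{proof}
\textbf{Step 1.} We solve \eqref{eq:exact} successively on the intervals of Section \ref{sec:limit}, starting from the reduced state $|x-\Gamma_f(G^Nm)_i|^2_{Q_f}$. On an interval without a pole, Lemma \ref{lem:regular} carries existence and convergence to its right end.

At the left end $s_0$ of a chart, we thus have reduced step states $V^N\Rightarrow V(s_0)$. Choose step states $\widehat W^N\Rightarrow W(s_0)$, and add $V^N-\mathcal R\widehat W^N$ to their component $U$. The resulting states satisfy $\mathcal RW^N=V^N$ and $W^N\Rightarrow W(s_0)$. Lemma \ref{lem:layer}(ii) takes us past the pole and Lemma \ref{lem:regular} to the end of the interval, where we apply $\mathcal R$.

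By Lemma \ref{lem:exact}, the functions \eqref{eq:ansatz} form a quadratic solution of \eqref{eq:nash} on $[0,T]$. So $T<S_N$, and Theorem \ref{thm:fixedN} gives existence and uniqueness.

\textbf{Step 2.} In the chart at $T_l$, let $y^N=\langle\ell^N,\mathbf x\rangle/Z^N$. By \eqref{eq:mart}, its increment over the chart is a Wiener integral whose variance tends to $\rho_l/(2\gamma)$. Let $\zeta_l^N$ be this increment divided by its standard deviation. Different charts occupy disjoint time intervals, so these variables are independent. By \eqref{eq:phi}, $\int(\phi^N)^2\dd s=O(\epsilon)$. Hence $\int\phi^N\dd s=O(\epsilon^{1/2})$, which gives \eqref{eq:cov}.

\textbf{Step 3.} The process $\tilde x_\alpha=\bar x_\alpha-m_\alpha$ solves
\[
\dd\tilde x_\alpha=(A-M\Pi_\alpha)\tilde x_\alpha\dd t+\sigma\dd w_{i(\alpha)},\qquad \tilde x_\alpha(0)=\xi_{i(\alpha)}-m^0_\alpha .
\]
These processes are independent for nodes in different cells. Their second moments are bounded and their means tend to zero uniformly. Hence $\E|\langle\psi,\tilde x(t)\rangle|^2\le o(1)\|\psi\|_\infty^2$, uniformly over deterministic $\psi$ and $t$.

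Let $\mathcal D(t)=\sup_\alpha\E\sup_{\tau\le t}|x_{i(\alpha)}(\tau)-\bar x_\alpha(\tau)|^2$. For kernels $K^N\Rightarrow K$, write
\[
K^N\mathbf x-Km=K^N(\mathbf x-\bar x)+K^N\tilde x+(K^N-K)m .
\]
The profile $m(t)$ is affine in $\zeta^N$, with coefficients in $\mathbb H$ that do not depend on $N$. Therefore
\begin{equation}\label{eq:lln}
\sup_\alpha\E|(K^N\mathbf x(t)-Km(t))_\alpha|^2\le C\mathcal D(t)+o(1).
\end{equation}
The same bound holds for $\langle\ell^N,\mathbf x\rangle-\langle\ell,m\rangle$.

We now go through the intervals in forward time. Suppose that $\mathcal D\to0$ at the beginning of one of them. If it is a chart, then $Z>0$ at that time, so $y^N-y\to0$ in mean square there. By Lemma \ref{lem:layer}(ii), the variance of the martingale \eqref{eq:mart} concentrates at $t_l$. By the definition of $\zeta^N_l$, the quantity $\E|y^N(t)-y(t)|^2$ is therefore bounded and tends to zero for every $t\ne t_l$ in the chart.

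On every interval,
\[
u_i=-R^{-1}B^\top p^N_i(x_i,\mathbf x,y^N)+O(\epsilon+\phi^N)\big(|x_i|+\|\mathbf x\|_2+|y^N|\big).
\]
By \eqref{eq:lln} and Step 1, $\sup_\alpha\E|u_{i(\alpha)}-\bar u_\alpha|^2\le C\mathcal D(t)+\eta_N(t)$. Here $\eta_N$ is uniformly bounded and tends to zero except at the times $t_l$. The coupling term in \eqref{eq:state} is also covered by \eqref{eq:lln}. Gronwall's inequality and dominated convergence show that $\mathcal D\to0$ at the end of the interval. Induction gives \eqref{eq:c1} and \eqref{eq:c2}.

\textbf{Step 4.} We have $\mathcal J_i=\E\exp\gamma V^N_i(T,\xi_i,\xi)$, where $V^N(T)\Rightarrow V(T)$. The exponents are uniformly bounded by (H1). Changing one $\xi_j$ changes $(K^N\xi)_i$ and $H^N_i(\xi,\xi)$ by $O(\epsilon)$, so their variances are $O(\epsilon)$ by the Efron--Stein inequality. Their means converge uniformly to $(Km^0)_\alpha$ and $H_\alpha(m^0,m^0)$. This proves \eqref{eq:c3}.
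\end{proof}

The next theorem applies to every horizon beyond a simple pole, whatever singularities follow it.

\begin{theorem}\label{thm:neg}
Suppose that {\rm(H1)--(H4)} hold and that $V$ reaches a simple pole $s_*$ after finitely many reflecting poles, possibly none. Let $T>s_*$, and let $N\to\infty$ along values for which a feedback Nash equilibrium exists.

{\rm(i)} There are a time $t\le T$ and a continuous function $\psi$ such that $\langle\psi,\mathbf x(t)\rangle$ does not converge in probability to a constant.

{\rm(ii)} If the pole is explosive, then $\max_i\mathcal J_i\to\infty$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:fixedN} the equilibrium is $u^*$. Use the chart of Lemma \ref{lem:chart}, and enter it as in Step 1 above. We may take $Z^N(s_0)=1$ and let $\ell^N(s_0)$ consist of the cell averages of $\psi=\ell(s_0)$.

Lemma \ref{lem:layer}(i) applies for small $\bar\rho$, and $s_N<T$ for large $N$. By \eqref{eq:mart}, $\langle\psi,\mathbf x(T-s_0)\rangle$ is the sum of $y^N(T-s_N)$ and an independent normal variable with variance $\bar\rho/(2\gamma)$. This proves (i).

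At an explosive pole, the lemma applies for every $\bar\rho<1/\|c\|_\infty$. Since $r\ge0$, \eqref{eq:lower} gives
\[
\liminf_N\max_i\mathcal J_i\ge(1-\bar\rho\|c\|_\infty)^{-1/2}.
\]
Now let $\bar\rho\uparrow1/\|c\|_\infty$.
\end{proof}

We finally express the type of the first pole in terms of the network. For $\lambda\in\mathbb C$, let $(X_\lambda,Y_\lambda)$ be the $n\times n$ solution of \eqref{eq:XY} and its initial condition, with $G$ replaced by $\lambda$.

\begin{theorem}\label{thm:first}
Suppose that {\rm(H1)--(H4)} hold and $T_1<\infty$. Assume that $\det X_\lambda(T_1)=0$ for exactly one $\lambda$ in the spectrum of $G$. Assume also that this $\lambda$ is an algebraically simple eigenvalue and that $T_1$ is a simple zero of $\det X_\lambda$. Choose real functions with $Gf=\lambda f$, $G^*h=\lambda h$ and $\int fh=1$. Then $T_1$ is a simple pole. After a positive rescaling of $\mathcal E$ and its argument,
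\begin{equation}\label{eq:Efirst}
\mathcal E(\rho)=\int_0^\rho\Big(\int_0^1\frac{fh}{1-\tau f^2}\dd\alpha\Big)\exp\Big(-\vartheta\int_0^1h^2\log(1-\tau f^2)\dd\alpha\Big)\dd\tau
\end{equation}
for $\rho<\|f\|_\infty^{-2}$, with a constant $\vartheta>0$. Moreover:

{\rm(i)} The pole is explosive if $fh\ge0$, and in particular if $g$ is symmetric. In that case, equilibria with uniformly bounded costs exist for large $N$ if $T<T_1$, and do not if $T>T_1$.

{\rm(ii)} Let $S=\{|f|=\|f\|_\infty\}$. The pole is reflecting if $\int_Sfh<0$ and $fh\ge0$ outside $S$.
\end{theorem}

\begin{proof}
The number $\lambda$ is real, since $\bar\lambda$ has the same property. It is nonzero, since $Y_0=0$ and $X_0$ is a fundamental matrix. So $f$ and $h$ are bounded.

The entries of $X$ and $Y$ are entire functions of $G$. By the holomorphic functional calculus, $X(T_1)$ is invertible on the spectral subspace complementary to $\lambda$. Hence, near $T_1$, the operator $K$ differs by a bounded term from
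\[
m\mapsto f\,Y_\lambda X_\lambda^{-1}\int_0^1h_\alpha m_\alpha\dd\alpha .
\]
The matrix $X_\lambda^{-1}$ has a simple pole with a residue $v\ell_*^\top$ of rank one, where $X_\lambda(T_1)v=0$. Also $L_*=Y_\lambda(T_1)v\ne0$. So $T_1$ is a simple pole. In a chart, $L$ and $\ell$ at $T_1$ are multiples of $fL_*$ and $h\ell_*$.

To find $c$, put $m(s)=fX_\lambda(s)v$. For the reduced solution we have $m'=-\mathbb Am$, and \eqref{eq:M} gives
\[
\frac{\dd}{\dd s}H_\alpha(m,m)=2(Km)_\alpha^\top Dz_\alpha-|(Km)_\alpha|_\Delta^2+|\Gamma z_\alpha|_Q^2 .
\]
Here $Km=fY_\lambda v$ and $z=\lambda m$, and the initial value is $|\Gamma_fz_\alpha|^2_{Q_f}$. So $H_\alpha(m,m)=\kappa(s)f_\alpha^2$ for a function $\kappa$ that is continuous on $[0,T_1]$. In the chart, $y=\langle\ell,m\rangle/Z$ is constant along this path, and $m(s)\to0$ as $s\uparrow T_1$. At $T_1$ we obtain $Ly=fL_*\ne0$ and $cy^2=\kappa(T_1)f^2$. Thus $c$ is a positive multiple of $f^2$. Substitution in \eqref{eq:ab}--\eqref{eq:E}, together with $a(0)>0$, gives \eqref{eq:Efirst} with $\vartheta=|\ell_*|_M^2/(|\ell_*|_\Theta^2\|h\|_2^2)$.

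Part (i) follows from \eqref{eq:Efirst} and Theorems \ref{thm:main} and \ref{thm:neg}. For symmetric $g$, the function $h$ is a positive multiple of $f$.

In (ii), the function
\[
(1-\tau\|f\|_\infty^2)\int_0^1\frac{fh}{1-\tau f^2}=\int_Sfh+\int_{S^c}fh\,\frac{1-\tau\|f\|_\infty^2}{1-\tau f^2}
\]
decreases strictly from $1$ to $\int_Sfh<0$. So $a$ changes sign exactly once. The exponential factor in \eqref{eq:Efirst} is at least $1$, so $\mathcal E\to-\infty$ at the right endpoint. Hence $\mathcal E$ has a unique positive zero, and $a<0$ there.
\end{proof}

\begin{remark}
These results do not conflict with $\varepsilon$-Nash theorems such as that of \cite{CheH}. An $\varepsilon$-Nash profile need not be close to any exact feedback equilibrium. Under the hypotheses of Theorem \ref{thm:first}, the GMFG solution is unique for all $T$ outside a discrete set. It describes the exact equilibria for every $T<T_1$ and for no $T>T_1$.
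\end{remark}

\section{Examples}\label{sec:ex}

In this section $n=1$, $A=D=Q=0$ and $B=R=Q_f=1$. The number $\theta=2\gamma\sigma^2\in(0,1]$ is arbitrary. For the solution started at $s=0$,
\begin{equation}\label{eq:scalar}
\Pi(s)=\frac1{1+(1-\theta)s},\qquad X_\lambda(s)=\lambda\Gamma_f+(1-\lambda\Gamma_f)\exp\int_0^s\Pi .
\end{equation}
We take $N$ divisible by $4$.

\begin{example}[Identical agents on a directed random graph]
Split $[0,1]$ into blocks of lengths $\frac14,\frac14,\frac12$. On these blocks let $f=(3,1,-2)$ and $h=(-1,3,-1)$. Then $\int f=\int h=0$ and $\int fh=1$. The kernel
\[
g(\alpha,\beta)=\tfrac12-\tfrac1{18}f_\alpha h_\beta
\]
takes values in $[0,1]$, and its nonzero eigenvalues are $\frac12$ and $-\frac1{18}$. Let $\Gamma_f=-36$. By \eqref{eq:scalar}, only $\lambda=-\frac1{18}$ produces a zero of $X_\lambda$. Its right and left eigenfunctions are $f$ and $h$, and $fh=(-3,3,2)$. By Theorem \ref{thm:first}(ii), $T_1$ is reflecting.

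Now sample directed graphs from $g$. Almost surely, for all $T$ in an interval to the right of $T_1$, the equilibria have bounded costs and converge to a limit with a common shock at time $T-T_1$.
\end{example}

In the second model every agent interacts with the plain average $\bar x^N=\frac1N\sum_jx_j$. Let $\Gamma_f=1$ and $g(\alpha,\beta)=f_\alpha$, where $f=8$ on $[0,\frac34]$ (type 1) and $f=-16$ on $(\frac34,1]$ (type 2). Thus
\begin{equation}\label{eq:two}
\dd x_i=u_i\dd t+\sigma\dd w_i,\qquad
\mathcal J_i=\E\exp\gamma\Big\{\int_0^Tu_i^2\dd t+\big(x_i(T)-f_i\,\bar x^N(T)\big)^2\Big\}.
\end{equation}
Type 1 follows the crowd and type 2 opposes it.

\begin{theorem}\label{thm:cascade}
Consider \eqref{eq:two} under {\rm(H1)} with $m^0=1$ and $0<2\gamma\sigma^2\le1$. There are infinitely many reflecting poles $T_1<T_2<\cdots$, with limit $T_\infty\le5$, and the following statements hold.

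{\rm(i)} The GMFG has a unique solution for every $T\ne T_1$. For $T>T_1$ its terminal population mean is negative.

{\rm(ii)} If $T_k<T<T_{k+1}$ with $k\ge1$, the game has a unique feedback Nash equilibrium for large $N$, and the costs are bounded. The average $\bar x^N(T)$ converges in law to a normal variable with positive mean and variance
\[
\frac{\rho_1+\dots+\rho_k}{2\gamma}>\frac1{1280\,\gamma}.
\]

{\rm(iii)} If $T\ge T_\infty$, then $\max_i\mathcal J_i\to\infty$ along those $N$ for which an equilibrium exists.
\end{theorem}

\begin{proof}
\textbf{Step 1.} The only nonzero eigenvalue of $G$ is $\int f=2$, and its left eigenfunction is constant. By \eqref{eq:scalar}, $X(T)$ is invertible unless $\exp\int_0^T\Pi=2$. The terminal population mean is $(2-\exp\int_0^T\Pi)^{-1}$. This proves (i).

\textbf{Step 2.} One solution of \eqref{eq:M} serves as a chart at all poles. Take $U_\alpha=\Pi_\alpha(x-f_\alpha y)^2+r_\alpha$, with $\Pi=\ell=Z=1$ and $r=0$ at $s=0$. From now on, the subscripts $1,2$ on $\Pi,\ell,r$ denote the types. Equation \eqref{eq:M} gives
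\[
\Pi'=-(1-\theta)\Pi^2,\quad \ell'=-\Pi\ell,\quad Z=6\ell_1-4\ell_2-1,\quad Z'=-6\Pi_1\ell_1+4\Pi_2\ell_2 .
\]
The map $\mathcal T_\rho$ preserves this form of $U$ and lowers $1/\Pi$ by $\rho f^2$. Therefore
\begin{equation}\label{eq:Pitwo}
1/\Pi_\alpha(s)=1+(1-\theta)s-f_\alpha^2\sum_{T_l<s}\rho_l ,
\end{equation}
and $\Pi_2\ge\Pi_1$, strictly after $T_1$. At a simple zero of $Z$,
\[
a(\rho)=\frac{6\Pi_1\ell_1}{1-64\rho\Pi_1}-\frac{4\Pi_2\ell_2}{1-256\rho\Pi_2}.
\]
This function changes sign exactly once and has a non-integrable negative singularity at the right endpoint. So every simple zero of $Z$ is a reflecting pole.

The first zero is simple, since $Z=2\ell_1-1$ before it. After a reflection, $Z'>0$. Since $(\Pi\ell)'=-(2-\theta)\Pi^2\ell$, the ratio $\Pi_2\ell_2/(\Pi_1\ell_1)$ then decreases strictly. So $Z'$ changes sign at most once, and the next zero of $Z$ is again simple. By \eqref{eq:Pitwo}, $\ell_1\le1/(1+s)$, and thus $Z<6/(1+s)-1$. Hence a next zero always exists, and it lies before $s=5$.

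\textbf{Step 3.} Theorem \ref{thm:main} applies for $T_k<T<T_{k+1}$. Since $\ell=Z=1$ at $s=0$,
\[
\int_0^1m_\alpha(T)\dd\alpha=y(T)=\frac{\langle\ell(T),1\rangle}{Z(T)}+\sum_{l\le k}\sqrt{\rho_l/(2\gamma)}\,\zeta_l .
\]
The first term is positive. At $T_1$ the two types have the same $\ell$ and the same $\Pi\le1$. So $a$ vanishes at $1/(640\Pi)$, and $\rho_1>1/640$. With \eqref{eq:c2} this proves (ii).

\textbf{Step 4.} We show that $\Pi_2$ is unbounded on $[0,T_\infty)$. Suppose not. Then $\Pi_1,\Pi_2,\ell_1,\ell_2$ and $\Pi_2-\Pi_1$ lie between positive constants on $(T_1,T_\infty)$. Also $\rho_l\to0$ by \eqref{eq:Pitwo}. Let $v_l^\pm=|Z'(T_l\pm)|>0$. Between consecutive poles, $Z''$ and $Z'''$ are bounded and $Z'$ has a zero. Hence $|Z'|\le C(T_{l+1}-T_l)$ there, and $\sum_lv_l^\pm<\infty$.

We use an elementary fact. Suppose that a function vanishes at both ends of an interval of length $d$, has second derivative at most $-c_0<0$, and has bounded third derivative. Then the moduli of its end slopes are at least $c_0d/2$ and differ by $O(d^2)$.

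For large $l$ this applies to $Z$ on $[T_l,T_{l+1}]$, because
\[
Z''=-(2-\theta)\big[\Pi_1Z'+4\Pi_2\ell_2(\Pi_2-\Pi_1)\big].
\]
It also applies to the function $\Phi$ of \eqref{eq:Phi} on $[0,\rho_l]$, whose end slopes have moduli $v_l^-/\nu$ and $v_l^+/\nu$. Indeed, $\nu$ lies between positive constants, the derivatives of $\Phi$ up to order three are bounded, and $\Phi$ and $\dd\Phi/\dd\rho$ are $O(\rho_l)$. Therefore
\[
\nu\,\frac{\dd^2\Phi}{\dd\rho^2}=\frac{\dd a}{\dd\rho}(0)+o(1)=4\Pi_2\ell_2(64\Pi_1-256\Pi_2)+o(1).
\]
We conclude that $v_{l+1}^-=v_l^+(1+O(v_l^+))$ and $v_l^+=v_l^-(1+O(v_l^-))$. Since $\sum_lv_l^\pm<\infty$, the sequence $v_l^+$ has a positive limit. This contradicts its summability.

Between poles, $r_2$ increases and $\Pi_2$ does not. At a pole, $2\gamma r_2$ and $\log\Pi_2$ have equal jumps, by \eqref{eq:T}. Hence $e^{2\gamma r_2}\ge\Pi_2$. Let $T\ge T_\infty$, and let $s<T_\infty$ be regular. By \eqref{eq:lower} and Step 1 of the proof of Theorem \ref{thm:main}, $\liminf_N\max_i\mathcal J_i\ge\Pi_2(s)^{1/2}$. This proves (iii).
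\end{proof}

\section{Conclusion}\label{sec:concl}

The GMFG solution describes the exact feedback equilibria of the risk-sensitive network game up to the first pole of its Riccati equation. If that pole is simple, it does not describe them on any longer horizon. At a reflecting pole the equilibria survive with bounded costs, and the idiosyncratic noise condenses into a common shock whose variance is given by the equal-area rule. At an explosive pole, bounded costs become impossible.

We have not treated poles that are not simple, such as those produced by a multiple eigenvalue. For a tangential first zero of $\mathcal E$ we have shown only that no deterministic limit exists. Beyond an explosive pole, we have not decided whether equilibria cease to exist or merely become arbitrarily expensive.

\begin{thebibliography}{99}

\bibitem{AFIJ} H. Abou-Kandil, G. Freiling, V. Ionescu, and G. Jank, \emph{Matrix Riccati equations in control and systems theory}, Birkh\"auser, 2003.

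\bibitem{BTW} P. Bacchetta, C. Tille, and E. van Wincoop, \emph{Self-fulfilling risk panics}, Amer. Econ. Rev. \textbf{102} (2012), 3674--3700.

\bibitem{CH} P. E. Caines and M. Huang, \emph{Graphon mean field games and their equations}, SIAM J. Control Optim. \textbf{59} (2021), 4373--4399.

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions, \emph{The master equation and the convergence problem in mean field games}, Princeton University Press, 2019.

\bibitem{CDFP} A. Cecchin, P. Dai Pra, M. Fischer, and G. Pelino, \emph{On the convergence problem in mean field games: a two state model without uniqueness}, SIAM J. Control Optim. \textbf{57} (2019), 2443--2466.

\bibitem{CD} A. Cecchin and J. Dianetti, \emph{Convergence for linear quadratic potential mean field games}, arXiv:2602.14842.

\bibitem{CheH} T. Chen and M. Huang, \emph{Risk-sensitive linear-quadratic-Gaussian graphon mean-field games}, arXiv:2604.23313.

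\bibitem{CJR} M. Cirant, J. Jackson, and D. F. Redaelli, \emph{A non-asymptotic approach to monotone stochastic differential games with many players}, arXiv:2505.01526.

\bibitem{CR} M. Cirant and D. F. Redaelli, \emph{Some remarks on linear-quadratic closed-loop games with many players}, arXiv:2401.06534.

\bibitem{DF} F. Delarue and R. Foguen Tchuendom, \emph{Selection of equilibria in a linear quadratic mean-field game}, Stochastic Process. Appl. \textbf{130} (2020), 1000--1040.

\bibitem{DS} P. De Maesschalck and S. Schecter, \emph{The entry--exit function and geometric singular perturbation theory}, J. Differential Equations \textbf{260} (2016), 6697--6715.

\bibitem{GCH} S. Gao, P. E. Caines, and M. Huang, \emph{LQG graphon mean field games: analysis via graphon-invariant subspaces}, IEEE Trans. Automat. Control \textbf{68} (2023), 7482--7497.

\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. \textbf{6} (2006), 221--252.

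\bibitem{HZ} M. Huang and M. Zhou, \emph{Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach}, IEEE Trans. Automat. Control \textbf{65} (2020), 1397--1412.

\bibitem{Jac} D. H. Jacobson, \emph{Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games}, IEEE Trans. Automat. Control \textbf{18} (1973), 124--131.

\bibitem{Jov} B. Jovanovic, \emph{Micro shocks and aggregate risk}, Quart. J. Econ. \textbf{102} (1987), 395--409.

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian motion and stochastic calculus}, 2nd ed., Springer, 1991.

\bibitem{Kry} N. V. Krylov, \emph{Controlled diffusion processes}, Springer, 1980.

\bibitem{La16} D. Lacker, \emph{A general characterization of the mean field limit for stochastic differential games}, Probab. Theory Related Fields \textbf{165} (2016), 581--648.

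\bibitem{La20} D. Lacker, \emph{On the convergence of closed-loop Nash equilibria to the mean field game limit}, Ann. Appl. Probab. \textbf{30} (2020), 1693--1761.

\bibitem{LF} D. Lacker and L. Le Flem, \emph{Closed-loop convergence for mean field games with common noise}, arXiv:2107.03273.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. \textbf{2} (2007), 229--260.

\bibitem{Lie} G. M. Lieberman, \emph{Second order parabolic differential equations}, World Scientific, 1996.

\bibitem{Red} D. F. Redaelli, \emph{Long-time and large-population limits of displacement monotone linear-quadratic Nash systems}, arXiv:2609.31091.

\bibitem{TZB} H. Tembine, Q. Zhu, and T. Ba\c{s}ar, \emph{Risk-sensitive mean-field games}, IEEE Trans. Automat. Control \textbf{59} (2014), 835--850.

\bibitem{WH} Y. Wang and M. Huang, \emph{Risk-sensitive linear-quadratic mean-field games: asymptotic solvability and decentralized $O(1/N)$-Nash equilibria}, J. Syst. Sci. Complex. \textbf{38} (2025).

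\end{thebibliography}

\end{document}
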